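# Thresholding Bandits on a Partial Order: Problem-Dependent Rates for a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the thresholding bandit problem, a learner spends $T$ samples to find the arms with a positive mean. We consider means that are monotone in a known partial order, as toxicities are in a drug-combination trial. Optimal problem-dependent rates were known for totally ordered arms and for unordered arms. We determine the optimal rate for every finite order, up to a universal constant in the exponent. Let $H$ be the sum of the inverse squared gaps over the minimal positive arms and the maximal negative arms. On every lattice, including grids of any dimension, a parameter-free polynomial-time algorithm has error $\exp(-\Omega(T/H))$, which matches a lower bound. On a general order, the exponent is divided by the value of a covering program. For sets of width $w$ in $\mathbb R^D$, the worst value of this factor is $\Theta(1)$ if $D=1$, $\Theta(\log(1+w))$ if $D=2$, and $\Theta(w)$ if $D\ge3$.

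## 1 INTRODUCTION

In a pure exploration bandit problem, a learner samples $K$ unknown distributions, called arms, to answer a question about their means. The thresholding problem asks which means exceed a given level (Locatelli et al., 2016). A standard application is dose finding, where the number of patients is fixed in advance and toxicity increases with the dose. When several drugs are combined, toxicity increases with each dose, and the arms are only partially ordered. The same structure arises when testing which subsets of features reach a target performance.

Problem-dependent rates are known for the two extreme orders. Take the threshold to be zero and write $\mu_x$ for the mean of arm $x$. For unordered arms, the optimal error exponent is of order $T/\sum_x\mu_x^{-2}$ (Locatelli et al., 2016). For totally ordered arms it is of order $T\min_x\mu_x^2$, so only the two arms next to the threshold matter (Cheshire et al., 2021).

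Both rates have the form $T/H$, where $H$ sums $\mu_x^{-2}$ over the *frontier*: the minimal positive arms and the maximal negative arms. Is $T/H$ attainable on other orders, and if not, what is? To our knowledge, this was open even for a two-dimensional grid.

We answer this question with an algorithm called Certify and Refresh (CR). It stores estimates, weights them by how much its current answer relies on them, and replaces each estimate once it has been used up. The difficulty lies in the weights. A few wrong signs can make an easy instance look like one with a very large frontier, over which the budget would be spread too thinly. On lattices, we prevent this by also sampling *guards*, which are the arms that prove another arm belongs to the frontier.

We bound the error of CR for any valid weighting rule (Theorem 1). This gives the exponent $T/H$ on all lattices, with a constant independent of the dimension (Corollary 1), and a lower bound matches it (Theorem 2). We then characterize the optimal rate for every order (Theorem 3). Arbitrary point sets behave very differently from grids: they can cost a logarithmic factor in the plane and a linear factor in dimension three (Theorem 4).

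**Related work.** Garivier et al. (2017) studied dose ranging on a total order with fixed confidence, and Cheshire et al. (2020) found the problem-independent fixed-budget rate. Like Cheshire et al. (2021), we search a chain with the backtracking walk of Feige et al. (1994). Without noise, the frontier is the "border" of Mannila and Toivonen (1997).

In best arm identification, Carpentier and Locatelli (2016) showed that not knowing the complexity costs a factor $\log K$. Our planar lower bound uses their device of alternatives whose inverse complexities form a harmonic sum. Komiyama et al. (2022) and Degenne (2023) bounded such costs from below by static allocation programs; see Goldberger (2026) for a recent impossibility result. The lower bound in Theorem 3 is their argument, and our contribution there is the matching upper bound. The Delayed Optimal Tracking algorithm of Komiyama et al. also uses stored batch means to drive later sampling, but its rate is defined by a many-batch limit.

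Finally, our guards adapt a technique from Pareto set identification, where an arm is sampled for the sake of other arms whose status depends on it (Auer et al., 2016; Kone et al., 2024).

## 2 SETTING

The arms form a known partially ordered set $(P,\preceq)$ of size $K$. Its width $w$ is the largest size of an antichain. By Dilworth's theorem (1950), $P$ can be partitioned into $w$ chains, and bipartite matching finds such a partition in polynomial time. Subsets of $\mathbb R^D$ carry the coordinatewise order.

Pulling $x$ returns an independent $1$-subgaussian sample with mean $\mu_x$. The mean vector lies in
$$\mathcal M=\{\mu\in(\mathbb R\setminus\{0\})^P:\ x\preceq y\Rightarrow\mu_x\le\mu_y\}.$$
The target $S(\mu)=\{x:\mu_x>0\}$ is an *upset*: it contains every arm above any of its members. After at most $T$ adaptive pulls, the learner returns a set $\widehat S$. Its error probability is $e_T(\mu)=\mathbb P(\widehat S\ne S(\mu))$. A *Gaussian instance* has arms $\mathcal N(\mu_x,1)$.

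**Definition 1.** The *frontier* $\partial S$ of an upset $S$ consists of the minimal arms of $S$ and the maximal arms of $P\setminus S$. We set
$$H(\mu)=\sum_{x\in\partial S(\mu)}\mu_x^{-2},\qquad \Delta(\mu)=\min_{x\in P}|\mu_x|.$$

By monotonicity, the minimum is attained on the frontier, so
$$\mu_x^2\ge\Delta(\mu)^2\ge1/H(\mu)\quad\text{for all }x\in P.\tag{1}$$
The frontier also determines the answer. For any upset $S$ and any $\mu\in\mathcal M$,
$$S(\mu)\cap\partial S=S\cap\partial S\quad\Longrightarrow\quad S(\mu)=S.\tag{2}$$

**Definition 2.** $P$ is a *truncated lattice* if any two arms with a common upper bound have a least one, and any two arms with a common lower bound have a greatest one.

Examples include antichains, rooted forests, all products of chains and the Boolean cube. A grid remains a truncated lattice after removing an upset and a downset, such as the doses known to be too high or too low.

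**Definition 3.** The *price* $\rho(P)$ is the infimum of all $\rho>0$ for which some algorithm satisfies, on every Gaussian instance $\mu\in\mathcal M$,
$$\liminf_{T\to\infty}\frac1T\ln\frac1{e_T(\mu)}\ge\frac1{\rho H(\mu)}.$$

For a vector $v$ and a set $A$, we write $v(A)=\sum_{x\in A}v_x$. The unit vector at arm $x$ is $\delta_x$.

## 3 ALGORITHMS

### 3.1 Certify and Refresh

CR takes a partition of $P$ into $m$ chains and a weighting rule. Let
$$J=\lceil\log_2(K+1)\rceil,\qquad n=\lfloor T/(28mJ)\rfloor,\qquad b=Jn.$$

A *cut* splits a chain into a lower part and an upper part, either of which may be empty. It *exposes* the highest arm of the lower part and the lowest arm of the upper part. The true cut separates the negative means from the positive ones.

A *reading* of a chain has two steps, both using fresh samples.

1. Estimate the true cut with the search of Appendix B, which uses at most $12b$ pulls.
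2. Pull each exposed arm $x$ another $b$ times, and store the mean $\lambda_x$ of these $b$ samples.

The reading is *coherent* if $\lambda_x<0$ at the exposed lower arm and $\lambda_x>0$ at the exposed upper arm. Given one reading per chain, the *candidate* $S$ is the union of the upper parts. If $S$ is an upset, every arm of $\partial S$ is exposed.

We only count estimation errors that halve a mean or reverse its sign:
$$\varphi(\lambda_x,\mu_x)=(\lambda_x-\mu_x)^2\,\mathbb 1\{\lambda_x/\mu_x\le1/2\}.$$

**Definition 4.** A *certifier of mass* $B\ge2$ takes coherent readings whose candidate $S$ is an upset. It returns weights $v\ge0$ on the exposed arms such that $v(P)\le B$ and
$$\sum_xv_x\,\varphi(\lambda_x,\mu_x)\ge\frac1{H(\mu)}\quad\text{for all }\mu\in\mathcal M\text{ with }S(\mu)\ne S.\tag{3}$$

> **Algorithm 1: Certify and Refresh**
>
> Read every chain $C$ and give it credit $c_C=1$. Set $\tau=m$. While $\tau>0$:
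>
> 1. Form the candidate $S$, and choose a probability vector $a$ on the chains.
>    - If some reading is incoherent, put mass $1$ on its chain.
>    - Otherwise, if $S$ is not an upset, find exposed arms $x\prec y$ with $\lambda_x>0>\lambda_y$. Put mass $1/2$ on the chain of each.
>    - Otherwise, obtain $v$ from the certifier and set $a_C=v(C)/v(P)$.
> 2. Let $s=\min\{\tau,\ \min_{C:a_C>0}c_C/a_C\}$. Add $s$ to the vote of $S$.
> 3. Subtract $s$ from $\tau$, and subtract $sa_C$ from each $c_C$.
> 4. Replace the reading of every chain with $c_C=0$, and reset its credit to $1$.
>
> Return a candidate with the largest vote.

The pair in the second case exists. If $x_0\prec y_0$ with $x_0\in S$ and $y_0\notin S$, take the exposed upper arm in the chain of $x_0$ and the exposed lower arm in the chain of $y_0$.

The total credit spent is $m$, so at most $m$ readings are replaced. CR therefore uses at most $2m\cdot14b\le T$ pulls and $m+1$ iterations.

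### 3.2 Particular Instances

Both instances below use $m=w$ chains and run in polynomial time. Let $X$ be the minimal arms of $S$ and $Y$ the maximal arms of $P\setminus S$. Write $F=X\cup Y$ and $h_z=\lambda_z^{-2}$.

**CR-L, for truncated lattices.** A lower cover of $x$ is a maximal arm strictly below $x$. For $x\in X$, every lower cover $c$ lies outside $S$, so we can choose an arm $y(c)\in Y$ with $c\preceq y(c)$. The chosen arms form the guard set $G(x)$. For $y\in Y$, define $G(y)\subseteq X$ symmetrically, using upper covers.

Let $q_z$ be the probability vector on $G(z)$ proportional to $h$, with $q_z=0$ if $G(z)$ is empty. The weights are
$$v=16\sum_{z\in F}\frac{h_z}{h(F)}\,(\delta_z+q_z).\tag{4}$$

**CR-P, for subsets of the plane.** Sort each of $X$ and $Y$ by increasing first coordinate. Let $L_z$ be the total $h$-weight of the arms strictly before $z$ in its own list. Let $z^*$ maximize $h$ on $F$, and put $h^*=h_{z^*}$. The weights are
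$$v=4\delta_{z^*}+\sum_{z\in F}\frac{8h_z}{L_z+h^*}\,\delta_z.\tag{5}$$

**Remark 1.** On a chain, CR-L returns the result of a single noisy binary search. On an antichain there are no guards, and (4) gives the inverse-square proportions targeted by the APT algorithm of Locatelli et al. (2016).

## 4 THEORETICAL GUARANTEES

We begin with a bound for an arbitrary certifier.

**Theorem 1.** *Run CR with $m$ chains and a certifier of mass $B$. For every $\mu\in\mathcal M$ and every $T\ge28mJ\lceil32/\Delta(\mu)^2\rceil$,*
$$e_T(\mu)\le\exp\Big(3-\frac{T}{448\,B\,H(\mu)}\Big).$$

**Lemma 1.** *On a truncated lattice, (4) is a certifier of mass $32$. On a subset of $\mathbb R^2$, (5) is a certifier of mass $4+16\log_2(1+w)$.*

**Corollary 1.** *There is a universal $c>0$ such that, for all $\mu\in\mathcal M$ and $T\ge28wJ\lceil32/\Delta(\mu)^2\rceil$:*

- *on any truncated lattice, CR-L satisfies $e_T(\mu)\le\exp(3-cT/H(\mu))$;*
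- *on any subset of $\mathbb R^2$, CR-P satisfies $e_T(\mu)\le\exp\big(3-cT/(H(\mu)\log_2(1+w))\big)$.*

Neither algorithm needs to know $H(\mu)$ or $\Delta(\mu)$. Table 1 compares them with the guarantees available from earlier methods.

| Algorithm | Order | Error exponent |
|---|---|---|
| APT | any | $T/\sum_{x\in P}\mu_x^{-2}$ |
| Cheshire et al. (2021) on each chain | any | $T\Delta^2/w$ |
| CR-L | truncated lattice | $T/H$ |
| CR-P | subset of $\mathbb R^2$ | $T/(H\log(1+w))$ |

*Table 1: Leading terms of the exponents, up to constants.*

For example, take the grid $\{1,\dots,N\}^D$ with $D$ fixed, means $\pm\Delta$, and an upper orthant as target. The frontier has at most $D+1$ arms. The two earlier exponents are of order $T\Delta^2/N^D$ and $T\Delta^2/N^{D-1}$, whereas CR-L attains order $T\Delta^2/(D+1)$.

Some condition on the budget is necessary. With $w$ mutually incomparable chains of equal length and means $\pm\Delta$, there are $(1+K/w)^w$ possible answers. A Gaussian pull reveals at most $\Delta^2/2$ nats. By Fano's inequality, a small error then requires a budget of order $w\log(1+K/w)/\Delta^2$.

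### 4.1 Lower Bound

The exponent $T/H$ cannot be improved, whatever the order, the target and the gaps on its frontier.

**Theorem 2.** *Fix any $P$, any $\mu\in\mathcal M$, any budget $T$ and any algorithm. There is a Gaussian instance $\mu'\in\mathcal M$ with $H(\mu')\le3H(\mu)$ and*
$$e_T(\mu')\ge\frac14\exp\Big(-\frac{2T}{H(\mu)}\Big)\ge\frac14\exp\Big(-\frac{6T}{H(\mu')}\Big).$$
*Except on at most one arm, $\mu'$ has the signs of $\mu$ on $P$ and the values of $\mu$ on $\partial S(\mu)$.*

### 4.2 Sketch of proof of Theorem 1

Fix the true means $\mu$. Define the *charge* of a reading by
$$Z=\Delta(\mu)^2\,\mathbb 1\{\text{its cut is wrong}\}+\sum_{x\text{ exposed}}\varphi(\lambda_x,\mu_x).$$
Whenever CR votes for a wrong candidate, it spends credit on readings whose average charge is at least $1/(BH(\mu))$. A reading has only one unit of credit, so its influence on the vote is limited by its charge. This gives a deterministic statement.

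**Lemma 2.** *If CR errs, the charges of its readings sum to at least $m/(2BH(\mu))$.*

Charges also have light tails.

**Lemma 3.** *If $n\ge32/\Delta(\mu)^2$, every reading satisfies*
$$\ln\mathbb E[e^{bZ/4}\mid\text{past}]\le48^Je^{-8J}+4e^{-2J}.$$

A Chernoff bound over the at most $2m$ readings completes the proof. Appendices A and B give the details.

## 5 GENERAL ORDERS

Call $v\in\mathbb R_{\ge0}^P$ *feasible for* $\lambda\in\mathcal M$ if
$$\sum_xv_x(\lambda_x-\mu_x)^2\ge\frac1{H(\mu)}\quad\text{for all }\mu\in\mathcal M\text{ with }S(\mu)\ne S(\lambda).$$
Define
$$\kappa(P)=\sup_{\lambda\in\mathcal M}\ \inf\{v(P):v\text{ is feasible for }\lambda\}.$$
By (1) and (2), unit weights on $\partial S(\lambda)$ are feasible. Hence $\kappa(P)\le2w$. This static program determines the best adaptive rate.

**Theorem 3.** *There is a universal $C$ such that, for every finite order $P$,*
$$\tfrac16\le2\kappa(P)\le\rho(P)\le C\kappa(P).$$

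Truncated lattices have price $\Theta(1)$, by Corollary 1 and Theorem 3. For arbitrary point sets, the price depends sharply on the dimension.

**Theorem 4.** *The supremum of $\rho(P)$ over finite sets $P\subset\mathbb R^D$ of width at most $w$ is*
$$\Theta(1)\ \text{ if }D=1,\qquad\Theta(\log(1+w))\ \text{ if }D=2,\qquad\Theta(w)\ \text{ if }D\ge3.$$
*Moreover, let $N\ge2$ and $\Delta>0$. There are $K=6N$ points in $\mathbb R^3$ and $N$ Gaussian instances on them, all with means $\pm\Delta$ and $H=6/\Delta^2$, with the following property. For every algorithm and every $T$, one of these instances has*
$$e_T\ge\tfrac14\exp(-48T\Delta^2/K).$$

Uniform sampling has error at most $K\exp(-\lfloor T/K\rfloor\Delta^2/2)$ on these instances. Thus adaptivity improves their worst-case exponent by at most a constant factor, even though $H$ is known and six arms certify the answer.

## 6 CONCLUSION

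We determined the problem-dependent rate of fixed-budget thresholding under every partial order, up to a universal constant in the exponent. On lattices, the rate is governed by the frontier alone. Without the lattice property, the exponent can lose a logarithmic factor in the plane and a linear factor in dimension three.

We did not optimize the constants, and our certifier for general orders is not known to be efficient. The budget condition in Corollary 1 also involves the width, which is large on the Boolean cube. We do not know whether a budget of $H\operatorname{polylog}K$ already suffices for the optimal exponent on grids.

## References

- P. Auer, C.-K. Chiang, R. Ortner and M. Drugan (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- A. Carpentier and A. Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
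- J. Cheshire, P. Ménard and A. Carpentier (2020). The influence of shape constraints on the thresholding bandit problem. *COLT*.
- J. Cheshire, P. Ménard and A. Carpentier (2021). Problem dependent view on structured thresholding bandit problems. *ICML*.
- R. Degenne (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- R. P. Dilworth (1950). A decomposition theorem for partially ordered sets. *Annals of Mathematics*.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal (1994). Computing with noisy information. *SIAM Journal on Computing*.
- A. Garivier, P. Ménard and L. Rossi (2017). Thresholding bandit for dose-ranging: the impact of monotonicity. arXiv:1711.04454.
- M. Goldberger (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- J. Komiyama, T. Tsuchiya and J. Honda (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
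- C. Kone, E. Kaufmann and L. Richert (2024). Bandit Pareto set identification: the fixed budget setting. *AISTATS*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- A. Locatelli, M. Gutzeit and A. Carpentier (2016). An optimal algorithm for the thresholding bandit problem. *ICML*.
- H. Mannila and H. Toivonen (1997). Levelwise search and borders of theories in knowledge discovery. *Data Mining and Knowledge Discovery*.

## A ANALYSIS OF CERTIFY AND REFRESH

Throughout the appendices, $H=H(\mu)$ and $\Delta=\Delta(\mu)$ when $\mu$ is fixed.

### A.1 Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Consider an iteration with $S\ne S(\mu)$, and let $Z_C$ be the charge of the current reading of chain $C$. We claim that
$$\sum_Ca_CZ_C\ge\frac1{BH}.\tag{6}$$

- **Some reading is incoherent.** Either the selected reading has a wrong cut, or one of its exposed arms has $\lambda_x/\mu_x\le0$. In both cases its charge is at least $\Delta^2\ge1/H$.
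- **The readings are coherent and $S$ is not an upset.** The selected pair has $\mu_x\le\mu_y$ and $\lambda_x>0>\lambda_y$. One of the two estimates has the wrong sign, so the sum in (6) is at least $\Delta^2/2\ge1/(BH)$.
- **The certifier is called.** The sum in (6) is at least $\sum_xv_x\varphi(\lambda_x,\mu_x)/v(P)$, and (3) applies.

The votes total $m$. If CR errs, then $S(\mu)$ has vote at most $m/2$, so wrong candidates receive at least $m/2$. Multiply (6) by $s$ and sum over their iterations. The right side is at least $m/(2BH)$. On the left, the coefficient of each reading's charge is at most the credit spent on that reading, which is at most $1$. ∎

*Proof of Theorem 1.* The budget condition gives $n\ge\lceil32/\Delta^2\rceil\ge1$, and hence $b\ge T/(56m)$. List the charges in the order of the readings, and pad the list with zeros to length $2m$. Since $m\le2^J$, Lemma 3 and iterated conditioning give
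$$\ln\mathbb E\exp\Big(\frac b4\sum_{i=1}^{2m}Z_i\Big)\le2(96e^{-8})^J+8(2e^{-2})^J<3.$$
By Lemma 2 and Markov's inequality,
$$e_T(\mu)\le\exp\Big(3-\frac{bm}{8BH}\Big)\le\exp\Big(3-\frac T{448BH}\Big).\qquad∎$$

### A.2 Proof of Lemma 1

Fix $\mu\in\mathcal M$ with $S(\mu)\ne S$, and write $\varphi_z=\varphi(\lambda_z,\mu_z)$. Call $z\in F$ *flipped* if $\lambda_z/\mu_z<0$, and *moved* if $\lambda_z/\mu_z\le1/2$. Flipped arms are moved, and by (2) some arm of $F$ is flipped.

For $r\le1/2$ we have $1-r\ge\max(|r|,1/2)$. Together with (1), this gives
$$z\text{ moved}\ \Longrightarrow\ \varphi_z\ge\max\Big(\frac1{h_z},\frac1{4H}\Big).\tag{7}$$
An unmoved arm has $h_z<4\mu_z^{-2}$. Consequently,
$$h(A)\le4H\quad\text{for every set }A\subseteq F\cap\partial S(\mu)\text{ of unmoved arms}.\tag{8}$$

**Truncated lattices.** The weights (4) have mass at most $32$. We verify (3) in three steps.

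**Step 1: properties of guards.** For every unmoved $z\in F$:

- (a) if no guard of $z$ is moved, then $z\in\partial S(\mu)$;
- (b) the unmoved guards of $z$ have total $h$-weight at most $4H$.

By symmetry, suppose $z\in X$, so that $\mu_z>0$. Every arm strictly below $z$ is at or below a lower cover of $z$, and therefore at or below a guard. If no guard is moved, all these arms have negative means. This proves (a).

For (b), assign to each unmoved guard $y$ a maximal negative arm $y'\succeq y$ of $\mu$. Then $h_y<4\mu_y^{-2}\le4\mu_{y'}^{-2}$, so it suffices to show that the assignment is injective.

Two distinct guards come from distinct lower covers $c,c'$ of $z$. These covers are incomparable, so their least upper bound lies strictly above $c$ and at or below $z$. It therefore equals $z$. If both guards were assigned the same $y'$, we would have $y'\succeq z$. This contradicts $\mu_{y'}<0<\mu_z$, and proves (b).

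**Step 2: the contribution of one arm.** Call $z$ *intact* if neither $z$ nor any of its guards is moved. We show that every other $z\in F$ satisfies
$$\varphi_z+\sum_yq_z(y)\varphi_y\ge\frac1{8H}.\tag{9}$$
If $z$ is moved, this follows from (7). Otherwise some guard $y_0$ is moved, and there are two cases.

- If $h(G(z))\le8H$, then (7) gives $q_z(y_0)\varphi_{y_0}\ge1/h(G(z))\ge1/(8H)$.
- If $h(G(z))>8H$, then by (b) the moved guards have $q_z$-mass at least $1/2$. Each has $\varphi_y\ge1/(4H)$, which gives (9).

**Step 3: summation.** If $h(F)\le8H$, a flipped arm $z$ gives $v_z\varphi_z\ge16/h(F)\ge1/H$.

Suppose instead that $h(F)>8H$. By (a) and (8), the intact arms have $h$-weight at most $4H<h(F)/2$. Summing (9) over the remaining arms yields
$$\sum_zv_z\varphi_z\ge16\cdot\frac12\cdot\frac1{8H}=\frac1H.$$

**Subsets of the plane.** We first bound the mass of (5). Since $u\le\log_2(1+u)$ on $[0,1]$,
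$$\sum_{z\in X}\frac{h_z}{L_z+h^*}\le\sum_{z\in X}\log_2\frac{L_z+h_z+h^*}{L_z+h^*}=\log_2\Big(1+\frac{h(X)}{h^*}\Big)\le\log_2(1+w).$$
The same bound holds for $Y$, which gives the stated mass.

Next, we claim that some moved arm has $L_z\le4H$. Let $X_0$ and $Y_0$ be the prefixes of the two lists defined by $L_z\le4H$, and suppose that they contain no moved arm.

If $X_0\ne X$, then $h(X_0)>4H$. By (8), some $x\in X_0$ is not minimal in $S(\mu)$, so there is $u\prec x$ with $\mu_u>0$. As $x$ is minimal in $S$, we have $u\notin S$. Hence $u\preceq y'$ for some $y'\in Y$. The arm $y'$ is flipped, so $y'\notin Y_0$ and $Y_0\ne Y$.

Symmetrically, if $Y_0\ne Y$, there are $y\in Y_0$, $x'\in X\setminus X_0$ and $u'$ such that $u'\succ y$, $u'\succeq x'$ and $\mu_{u'}<0$.

Some arm of $F$ is flipped, so at least one prefix is proper. By the last two paragraphs both are proper, and all six arms above exist. Along each list, the first coordinate increases and the second decreases. Therefore
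$$u_1\le x_1<x'_1\le u'_1,\qquad u_2\le y'_2<y_2\le u'_2.$$
Thus $u\prec u'$, although $\mu_u>0>\mu_{u'}$. This contradiction proves the claim.

If $h^*\le4H$, the arm $z$ given by the claim has $v_z\varphi_z\ge8/(L_z+h^*)\ge1/H$. If $h^*>4H$, then (1) gives $h^*>4\mu_{z^*}^{-2}$. So $z^*$ is moved, and $4\varphi_{z^*}\ge1/H$ by (7). ∎

### A.3 Upper bound in Theorem 3

Partition $P$ into singletons, so that every arm is exposed. We construct a certifier of mass $8\kappa(P)+2$.

The stored vector $\lambda$ has the signs of the upset $S$, but it need not be monotone. For $x\in S$, let $\pi(x)$ minimize $\lambda_z$ over $z\succeq x$. For $x\notin S$, let $\pi(x)$ maximize $\lambda_z$ over $z\preceq x$. The vector $\bar\lambda_x=\lambda_{\pi(x)}$ lies in $\mathcal M$, and it satisfies $S(\bar\lambda)=S$ and $|\bar\lambda_x|\le|\lambda_x|$.

Choose $\bar v$ feasible for $\bar\lambda$ with $\bar v(P)\le\kappa(P)+1/4$. Taking the first such rational vector in a fixed enumeration makes this choice measurable. Set
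$$v=4\sum_x\bar v_x(\delta_x+\delta_{\pi(x)}),$$
which has mass at most $8\kappa(P)+2$.

Given $\mu\in\mathcal M$ with $S(\mu)\ne S$, define
$$\mu'_x=\begin{cases}\max(\bar\lambda_x,\mu_x/2)&\text{if }\mu_x>0,\\ \min(\bar\lambda_x,\mu_x/2)&\text{if }\mu_x<0.\end{cases}$$
This vector is monotone, has the signs of $\mu$, and satisfies $H(\mu')\le4H$.

If $\bar\lambda_x/\mu_x>1/2$, then $\mu'_x=\bar\lambda_x$. Otherwise $\mu'_x=\mu_x/2$ lies between $\bar\lambda_x$ and $\mu_x$. In both cases $(\bar\lambda_x-\mu'_x)^2\le\varphi(\bar\lambda_x,\mu_x)$. Feasibility against $\mu'$ therefore gives
$$\sum_x\bar v_x\,\varphi(\bar\lambda_x,\mu_x)\ge\frac1{4H}.$$

To obtain (3), it remains to check that
$$\varphi(\bar\lambda_x,\mu_x)\le\varphi(\lambda_x,\mu_x)+\varphi(\lambda_{\pi(x)},\mu_{\pi(x)}).$$
By symmetry, take $x\in S$.

- If $\mu_x<0$, the first term on the right suffices, because $\lambda_x\ge\bar\lambda_x>0$.
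- If $\mu_x\ge2\bar\lambda_x$, the second term suffices, because $\mu_{\pi(x)}\ge\mu_x$ and $\lambda_{\pi(x)}=\bar\lambda_x$.
- Otherwise the left side is zero.

Theorem 1 now gives $\rho(P)\le448(8\kappa(P)+2)$. Appendix C.1 shows that $\kappa(P)\ge1/12$, so $\rho(P)\le448\cdot32\,\kappa(P)$. ∎

## B CONCENTRATION RESULTS

**The search.** We use the walk of Feige et al. (1994) and include its analysis. Let the chain be $z_1\prec\dots\prec z_k$. Index cuts by the size of their lower part, and let $c^*$ be the true cut.

Recursively halve $\{0,\dots,k\}$ to obtain a binary tree of intervals with depth at most $J$. Below each leaf, attach an infinite path of copies of that leaf.

A node $[l,r]$ contains $c^*$ exactly when $\mu_{z_l}<0<\mu_{z_{r+1}}$, where conditions on nonexistent arms are omitted. If the node contains $c^*$ and has children $[l,s]$ and $[s+1,r]$, the sign of $\mu_{z_{s+1}}$ determines which child contains $c^*$.

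Start at the root and take $4J$ steps. At each step, pull each of these at most three arms $n$ times. If the empirical signs exclude $c^*$ from the current interval, move to the parent. Otherwise move to the indicated child, or to the only child. Return the left endpoint of the final interval. This uses at most $12b$ pulls.

*Proof of Lemma 3.* Call a step bad if one of its empirical signs is wrong. Given the past, this has probability at most $3e^{-n\Delta^2/2}$.

Consider the distance to the copy of $c^*$ at depth $4J$. It starts at $4J$, decreases by one at a good step, and increases by at most one at a bad step. With fewer than $J$ bad steps it ends at most $2J$, so the search returns $c^*$. Hence
$$\mathbb P(\text{wrong cut}\mid\text{past})\le\binom{4J}J\big(3e^{-n\Delta^2/2}\big)^J\le48^Je^{-b\Delta^2/2}.$$

Now condition on the search and fix an exposed arm $x$. Put
$$\xi=\operatorname{sign}(\mu_x)(\mu_x-\lambda_x),\qquad U=b\max(\xi,0)^2/4,\qquad u_0=b\mu_x^2/16.$$
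Then $b\varphi(\lambda_x,\mu_x)/4=U\,\mathbb 1\{U\ge u_0\}$. Subgaussianity gives $\mathbb P(U\ge u)\le e^{-2u}$ for $u>0$. Therefore
$$\mathbb E\,e^{b\varphi(\lambda_x,\mu_x)/4}\le1+e^{u_0}\mathbb P(U\ge u_0)+\int_{u_0}^\infty e^u\,\mathbb P(U\ge u)\,du\le1+2e^{-b\Delta^2/16}.$$

The estimates at the exposed arms are conditionally independent, so
$$\mathbb E[e^{bZ/4}\mid\text{past}]\le\big(1+48^Je^{-b\Delta^2/4}\big)\big(1+2e^{-b\Delta^2/16}\big)^2.$$
The lemma follows from $b\Delta^2\ge32J$ and $\ln(1+u)\le u$. ∎

## C LOWER BOUNDS

Let $N_x$ be the number of pulls of arm $x$. For Gaussian instances $\lambda$ and $\mu$, the relative entropy between the laws of the interaction is
$$\mathrm{KL}=\tfrac12\sum_x\mathbb E_\lambda[N_x](\lambda_x-\mu_x)^2.$$
For every event $E$,
$$\mathbb P_\lambda(E^c)+\mathbb P_\mu(E)\ge\tfrac12e^{-\mathrm{KL}},\tag{10}$$
$$\mathbb P_\lambda(E)\ln\frac1{\mathbb P_\mu(E)}\le\mathrm{KL}+\ln2.\tag{11}$$
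These are the divergence decomposition, the Bretagnolle–Huber inequality and a consequence of data processing (Lattimore and Szepesvári, 2020, Chapters 14–15).

### C.1 Proof of Theorem 2 and the lower bounds in Theorem 3

Let $F=\partial S(\mu)$, and choose $M\ge\max_x|\mu_x|$ with $K/M^2\le H$. Let $\lambda$ equal $\mu$ on $F$ and $M\operatorname{sign}(\mu_x)$ elsewhere. For $z\in F$, obtain $\mu^z$ from $\lambda$ by setting coordinate $z$ to $-\Delta\operatorname{sign}(\mu_z)$.

These vectors are monotone, because the arms of $F$ are minimal positive or maximal negative and all coordinates have magnitude at least $\Delta$. We have $H(\lambda)=H$ and
$$H(\mu^z)\le H+\Delta^{-2}+K/M^2\le3H.$$

Some $z\in F$ satisfies $\mathbb E_\lambda[N_z]\le T\mu_z^{-2}/H$. Since $|\lambda_z-\mu^z_z|\le2|\mu_z|$, the divergence from $\lambda$ to $\mu^z$ is at most $2T/H$. Apply (10) with $E=\{\widehat S=S(\lambda)\}$. One of $\lambda$ and $\mu^z$ then has error at least $\frac14e^{-2T/H}$, which proves Theorem 2.

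Any $v$ feasible for this $\lambda$ satisfies $4\mu_z^2v_z\ge1/(3H)$ for every $z\in F$. Summing over $F$ gives $\kappa(P)\ge1/12$.

Finally, suppose that an algorithm attains $\rho$ in Definition 3, and fix any $\lambda\in\mathcal M$. Along a subsequence of budgets, $\mathbb E_\lambda[N_x]/T\to\omega_x$ for every $x$, with $\omega(P)\le1$. The event $E=\{\widehat S=S(\lambda)\}$ satisfies $\mathbb P_\lambda(E)\to1$. It also satisfies $\mathbb P_\mu(E)\le e_T(\mu)$ whenever $S(\mu)\ne S(\lambda)$. For every such $\mu$, (11) gives
$$\frac12\sum_x\omega_x(\lambda_x-\mu_x)^2\ge\frac1{\rho H(\mu)}.$$
So $\rho\omega/2$ is feasible for $\lambda$, and $2\kappa(P)\le\rho(P)$. ∎

### C.2 Proof of Theorem 4

The upper bounds follow from Corollary 1 for $D\le2$, and from Theorem 3 and $\kappa(P)\le2w$ for $D\ge3$. The bound $\rho(P)\ge1/6$ handles $D=1$ and all bounded values of $w$.

In both constructions below, $P$ consists of an upper antichain of arms $x$ and a lower antichain of arms $y$. Let $\lambda$ equal $+1$ on the upper antichain and $-1$ on the lower one. Reversing the signs on any antichain $A$ preserves monotonicity, since a relation $y\prec x$ is violated only if both signs are reversed.

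Call the resulting vector $\mu^A$. Feasibility for $\lambda$ requires $4v(A)\ge1/|\partial S(\mu^A)|$. Thus disjoint nonempty antichains $A_1,\dots,A_N$ give
$$\kappa(P)\ge\sum_{i=1}^N\frac1{4|\partial S(\mu^{A_i})|}.\tag{12}$$

**Dimension two.** Let $k\ge1$, $N=2^k$ and
$$Q=\{lN+i:\ 0\le l\le k,\ 1\le i\le2^{k-l}\}.$$
For $q\in Q$, take the points
$$y_q=(q,-q),\qquad x_q=(q+N-\tfrac12,\,-q-\tfrac12).$$
There are fewer than $4N$ points. The only strict relations are $y_q\prec x_p$ for $p<q<p+N$.

For $1\le i\le N$, let $l$ be the largest index with $i\le2^{k-l}$, and put $Q_i=\{i,N+i,\dots,lN+i\}$. The sets $A_i=\{x_q,y_q:q\in Q_i\}$ are disjoint antichains.

Suppose that $q\in Q$ lies strictly between consecutive elements $p$ and $p+N$ of $Q_i$. Under $\mu^{A_i}$, the arm $y_q$ lies below the negative arm $x_p$, and $x_q$ lies above the positive arm $y_{p+N}$. So neither $y_q$ nor $x_q$ is on the frontier.

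The remaining indices are of three kinds:

- at most $k+1$ indices in $Q_i$;
- $i-1$ indices smaller than $i$;
- fewer than $2\cdot2^{k-l}-i<3i$ indices larger than $lN+i$, where we used $2^{k-l}<2i$.

Hence $|\partial S(\mu^{A_i})|\le2(k+1+4i)\le8(i+k)$. By (12),
$$\kappa(P)\ge\frac1{32}\sum_{i=1}^N\frac1{i+k}\ge\frac1{32}\ln\Big(1+\frac{2^k}{k+1}\Big)=\Omega(k).$$
Taking $k=\lfloor\log_2(w/4)\rfloor$ and applying Theorem 3 proves the planar bound.

**Dimension three.** Let $e_0,e_1,e_2$ be the standard basis, with indices taken modulo $3$. For $j\in\{0,1,2\}$ and $1\le s\le N$, take
$$y_{j,s}=(N+1-s)e_j+s\,e_{j+1},$$
$$x_{j,s}=(N+\tfrac12-s)e_j+(N+1)e_{j+1}+(s-\tfrac12)e_{j+2}.$$
The points $y$ have coordinate sum $N+1$ and the points $x$ have coordinate sum $2N+1$, so each family is an antichain. Comparing coordinates gives
$$y_{j,t}\prec x_{j,s}\iff t>s,\qquad y_{j+1,t}\prec x_{j,s}\iff t<s.$$
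The relation $y_{j+2,t}\prec x_{j,s}$ never holds, because coordinates $j$ and $j+2$ sum to $N+1$ for the first point and to $N$ for the second.

The sets $A_s=\{x_{j,s},y_{j,s}:j=0,1,2\}$ are therefore disjoint antichains. For $t\ne s$:

- $y_{j,t}$ lies below $x_{j,s}$ or $x_{j-1,s}$, both of which are negative under $\mu^{A_s}$;
- $x_{j,t}$ lies above $y_{j,s}$ or $y_{j+1,s}$, both of which are positive under $\mu^{A_s}$.

So the frontier of $\mu^{A_s}$ is exactly $A_s$, and (12) gives $\kappa(P)\ge N/24$. Taking $N=\lfloor w/6\rfloor$ proves the bound for $D=3$. Appending zero coordinates extends it to larger $D$.

For the last assertion, multiply all means by $\Delta$ and run the algorithm on $\lambda$. More than $N/2$, and hence at least two, of the sets $A_s$ receive at most $2T/N$ pulls in expectation. For one of these two, the event $E=\{\widehat S\ne S(\mu^{A_s})\}$ has $\mathbb P_\lambda(E)\ge1/2$. The divergence from $\lambda$ to $\mu^{A_s}$ is at most $4T\Delta^2/N$. By (11),
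$$e_T(\mu^{A_s})\ge\tfrac14e^{-8T\Delta^2/N}=\tfrac14e^{-48T\Delta^2/K}.\qquad∎$$
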